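# Binary Classification with Confidence Difference from Biased Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

*Confidence-difference (ConfDiff) classification* learns from the class prior and from unlabeled pairs annotated with the difference of their posterior probabilities. A main motivation is that a difference should cancel the annotator's personal bias. However, a bias cancels only on the scale on which it is additive, such as the log-odds for an annotator with a wrong base rate. We determine what can be learned from differences on an arbitrary scale $\varphi$ when each of $n$ annotators compares $k$ instances.

For posteriors bounded away from 0 and 1, pairs permit distribution-free learning if and only if $1/\varphi'^2$ is a polynomial of degree at most two. This leaves six families of scales and excludes every transitive one-parameter group of biases. Triples, in contrast, suffice on every scale, and their minimax rate is $n^{-\Theta(1/L)}$ for log-odds bounded by $L$. For unrestricted posteriors no fixed $k$ suffices: under every such group of biases, the minimax excess risk is $\Theta(1/k+1/\sqrt{k\log n})$ once $n$ exceeds the squared VC dimension.

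## 1 Introduction

Soft labels are informative, but people report them with personal biases, and skewed confidence degrades the learned classifier [3]. Wang et al. [1] therefore proposed asking only for the difference $\eta(x')-\eta(x)$ between the positive-class posteriors of two instances. They showed that these differences and the class prior give an unbiased risk estimator and the rate $O(1/\sqrt n)$, with no assumption on $\eta$. The hope that comparisons reduce bias motivates both that paper and the recent survey [2].

The existing guarantees do not establish this. The robustness bound of [1] contains the mean absolute error of the differences, which does not vanish under a systematic skew. A difference of probabilities cancels the distortion $p\mapsto p+b$, but this map does not send probabilities to probabilities.

Consider instead a doctor who misjudges the prevalence of a disease. By Bayes' rule, all of her odds are multiplied by one constant, so her bias cancels in differences of $\log\frac p{1-p}$. Similarly, the power skew $p\mapsto p^\alpha$ of Shinoda et al. [3] cancels in differences of $-\log(-\log p)$. We ask: *after the bias has been cancelled, is enough information left to learn, and how many instances must each annotator compare?*

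Related weakly supervised methods use pairwise orderings [4, 6] or combine probability differences with similarity confidence [5]. A distortion common to all examples can be calibrated away using a known error rate [3] or hard labels [7]. Our setting has a new unknown bias for every group of instances, as in the incidental-parameter problem [8], and no hard labels.

Two other lines of work supply ideas that we use. First, it is classical that pairwise differences cannot distinguish a distribution from its reflection, whereas triples determine a compactly supported distribution up to translation. Band-limited functions give counterexamples at every order [9]; see also [10]. We determine when these ambiguities affect classification, and by how much. Second, the expression $1/k+1/\sqrt{k\log n}$ appears in the estimation of binomial mixtures [11, 12], and we borrow the idea of approximating with controlled Bernstein coefficients. The coefficient bound of [12] has a polynomial factor in $k$, so we need a different construction. The lower bounds of [11, 12] do not cover a learner who sees exact real-valued differences.

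Our contributions are as follows:

- We characterize all scales on which pairs suffice and give a risk estimator with the parametric rate for each. The log-odds, probit and power-skew scales are not among them.
- We prove that triples suffice on every scale for posteriors bounded away from 0 and 1. For log-odds, we determine the minimax exponent up to a constant factor.
- For unrestricted posteriors, we determine the minimax trade-off between the number of annotators and the number of instances per annotator. It is the same for every bias model.

## 2 Preliminaries

### 2.1 Binary Classification

Let $x$ take values in a standard Borel space. Let $\eta(x)=p(y=+1\mid x)\in(0,1)$ and $\pi_+=\mathbb E\,\eta(x)$. A classifier $h$ takes the value 1 when it predicts the positive class and 0 otherwise. Its risk is
$$R(h)=\pi_++\mathbb E[h(x)(1-2\eta(x))].\tag{1}$$

Let $\mathcal H$ be a class of VC dimension $d$, with $1\le d<\infty$. To avoid measurability issues we take $\mathcal H$ countable. Minimizers are understood up to an arbitrarily small tolerance.

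We call $\mathcal H$ *rich* if there are disjoint uncountable Borel sets $A,B$ on which $\mathcal H$ realizes all four labelings that are constant on each set. Linear classifiers, for example, are rich. Richness is used only in lower bounds. The letter $C$ denotes universal positive constants, and subscripts indicate dependence on parameters.

### 2.2 ConfDiff Classification on a General Scale

**Definition 1 (Scale).** A *scale* is a continuous, strictly increasing function $\varphi:(0,1)\to\mathbb R$. The *score* of $x$ is $z=\varphi(\eta(x))$. We write $F$ for $\varphi^{-1}$, extended by 0 and 1 to a continuous distribution function on $\mathbb R$.

The learner knows $\varphi$ and $\pi_+$ and receives $n$ independent groups. Each group consists of i.i.d. instances $x_1,\dots,x_k$ and all differences $z_j-z_l$ within the group. The setting of [1] is $k=2$ and $\varphi(p)=p$.

For $0<\tau<1/2$, let $\mathcal P_\tau$ be the set of distributions with $\tau\le\eta\le1-\tau$. Let $\mathcal P_0$ contain all distributions with $0<\eta<1$. We study
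$$\mathcal M_k(n,\tau)=\inf_{\hat h}\ \sup_{\mathcal P_\tau}\Big(\mathbb E\,R(\hat h)-\inf_{h\in\mathcal H}R(h)\Big),$$
where the learner may be randomized and may output a classifier outside $\mathcal H$.

### 2.3 Annotator Bias

We call $\varphi$ a *bias scale* if it maps onto $\mathbb R$. An annotator with offset $b\in\mathbb R$ then perceives the confidence $T_b(\eta)=F(\varphi(\eta)+b)$. Every continuous one-parameter group $(T_b)$ acting transitively on $(0,1)$ has this form: take $F(b)=T_b(1/2)$, reversing the sign of $b$ if necessary. The log-odds, probit and power-skew scales are bias scales.

If each group is judged by one annotator, the score differences are free of bias. With arbitrary offsets, our lower bounds hold even if the learner sees all the perceived confidences (Remark 1 in Appendix A). They therefore apply to any comparison computed from those confidences.

## 3 The Proposed Approaches and Their Optimality

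We treat pairs, triples and larger groups in turn. Proofs are in the appendices.

### 3.1 Learning from Pairs

**Theorem 1.** *Let $\mathcal H$ be rich. For any scale $\varphi$, the following are equivalent.*

*(a) $\mathcal M_2(n,\tau)\to0$ as $n\to\infty$, for every $\tau\in(0,1/2)$.*

*(b) $\mathcal M_2(n,\tau)\le C_{\varphi,\tau}\sqrt{d/n}$ for all $n$ and every $\tau\in(0,1/2)$.*

*(c) $\varphi'=V^{-1/2}$ for a polynomial $V$ of degree at most two that is positive on $(0,1)$.*

*Moreover, if the restriction of $\varphi$ to $(\tau,1-\tau)$ has no such representation on that interval, then $\inf_n\mathcal M_2(n,\tau)>0$.*

No smoothness is assumed in Theorem 1; it follows from learnability. Up to affine changes of argument and value, the solutions of (c) are
$$p,\qquad\sqrt p,\qquad\log p,\qquad\arcsin p,\qquad\operatorname{arcosh}p,\qquad\operatorname{arsinh}p.$$
These are the variance-stabilizing transformations of Morris's six exponential families with quadratic variance [13]. The scale of [1] is the first of the six.

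**Corollary 1.** *Let $\mathcal H$ be rich. On every bias scale, $\inf_n\mathcal M_2(n,\tau)>0$ for some $\tau>0$. On the log-odds, probit and power-skew scales, this holds for every $\tau<1/2$.*

Indeed, $\int V^{-1/2}$ can diverge at both endpoints only if $V$ has double roots at both 0 and 1, which is impossible. The three named scales are real analytic, so an identity $\varphi'^2V=1$ on a subinterval would extend to $(0,1)$.

**Risk estimator.** Suppose (c) holds with $V(p)=\kappa p^2+2\nu p+\omega$. Let $S$ solve $S''=\kappa S$ with $S(0)=0$ and $S'(0)=1$, and let $W(t)=\int_0^tS$. For a pair $(x,x')$, put $c=z'-z$ and define
$$\chi=\mathbb E\,W(c),\qquad g=\sqrt{V(\pi_+)-(\nu^2-\kappa\omega)\chi},$$
$$\psi(c)=\frac{\pi_+-gS(c)+(\kappa\pi_++\nu)W(c)-\nu\chi}{1+\kappa\chi}.\tag{2}$$
We show that $\mathbb E[\psi(c)\mid x]=\eta(x)$. Thus $\psi(c)$ can replace the soft label under any loss, and only the scalar $\chi$ has to be estimated. For $V=1$, Eq. (2) gives the weight $\pi_+-c$ of [1].

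### 3.2 Learning from Triples

**Theorem 2.** *(a) For every scale and every $\tau\in(0,1/2)$, we have $\mathcal M_3(n,\tau)\to0$.*

*(b) Let $\varphi$ be the log-odds scale, let $L=\log\frac{1-\tau}\tau\ge1$, and let $\mathcal H$ be rich. For every $k\ge3$ and $n\ge d$,*
$$\frac1{CL}\,n^{-C_k/L}\ \le\ \mathcal M_k(n,\tau)\ \le\ CL\Big(\frac dn\Big)^{1/(CL)}.$$

One more instance per annotator therefore removes the obstruction of Theorem 1 on all scales. For log-odds with fixed $k$ and $d$, the number of annotators needed for excess risk $\varepsilon\to0$ is $\varepsilon^{-\Theta(L)}$. In particular, the parametric rate is unattainable when $L$ is large.

### 3.3 Learning with Unrestricted Posteriors

The guarantee of [1] allows posteriors arbitrarily close to 0 and 1. The next theorem treats biased annotators in that generality.

**Theorem 3.** *For every scale, $k\ge2$ and $n\ge1$,*
$$\mathcal M_k(n,0)\le C\left(\frac1k+\frac1{\sqrt{k\log(e+n/d)}}+\sqrt{\frac d{nk}}\right).$$
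*For every bias scale and every rich class,*
$$\mathcal M_k(n,0)\ge\frac1{64}\max\left\{\frac1k,\ \frac1{\sqrt{k\log(en)}}\right\}.$$
*When $n\ge d^2$, the two bounds agree up to a universal constant.*

Excess risk $\varepsilon$ therefore requires $k=\Omega(1/\varepsilon)$ instances per annotator, however many annotators there are. It also requires $\log(en)=\Omega(1/(k\varepsilon^2))$. For $n\ge d^2$, these two conditions with large enough constants are sufficient. When $k\ge C/\varepsilon^2$, it is enough to have $nk\ge Cd/\varepsilon^2$, as with hard labels.

The optimal method is ordinary empirical risk minimization with pseudo-labels. It perturbs the scores by independent noise with distribution $F$, ranks each group, and assigns a fixed pseudo-label to each rank.

## 4 A Numerical Example

The failure of pairs is already visible with four posterior values. Consider the log-odds scale and two regions $A$ and $B$. Within each region, the posterior takes a common value with probability $3/4$ and a rare value with probability $1/4$.

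| World | Region | Common value | Rare value | Fraction of positives |
|---|---|---|---|---|
| 0 | $A$ | $1/5$ | $64/65$ | 0.396 |
| 0 | $B$ | $1/257$ | $1/2$ | 0.128 |
| 1 | $A$ | $4/5$ | $1/65$ | 0.604 |
| 1 | $B$ | $1/17$ | $1/4097$ | 0.044 |

In base 4, the log-odds in region $a$ are $u_a+\xi$ in World 0 and $u_a+2-\xi$ in World 1. Here $u_A=-1$, $u_B=-4$ and $\xi\in\{0,4\}$. Since $\xi'-\xi$ is symmetric, the regions and the score difference of a pair have the same joint law in both worlds.

Choose the mass of $A$, about 0.287, so that the class priors also agree. The best labels for $A$ are nevertheless opposite. By Lemma 1 below, every learner has worst-case excess risk above 0.029 at every sample size.

## 5 Conclusion

ConfDiff classification from pairs rests on an algebraic property shared by exactly six families of scales. No transitive one-parameter model of annotator bias has this property. Triples restore consistency when posteriors are bounded away from 0 and 1, and otherwise the group size must grow as the target error shrinks. Multi-parameter biases and multi-class labels are natural next cases.

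## A Auxiliary Results

We use the standard consequence of symmetrization and chaining for VC classes [14]. If $(x_i,w_i)_{i\le N}$ are independent, not necessarily identically distributed, and $|w_i|\le1$, then
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i=1}^N\big(w_ih(x_i)-\mathbb E[w_ih(x_i)]\big)\Big|\le C\sqrt{dN}.\tag{3}$$

We also use three facts about polynomials of degree at most $D\ge1$ on a fixed compact interval [15].

- If such a polynomial is bounded by 2, the absolute values of its coefficients sum to at most $e^{CD}$.
- The best uniform approximation error tends to zero uniformly over an equicontinuous family (Jackson).
- For a function analytic and bounded by 1 in the Bernstein ellipse of parameter $\rho>1$, this error is at most $2\rho^{-D}/(\rho-1)$ (Bernstein).

All lower bounds use the following lemma. A *world* $Q$ is a law of $(a,z)$, where $a\in\{A,B\}$ is a region and $z$ is a score. Write $Q^{(k)}$ for the law of $(a_1,\dots,a_k,z_2-z_1,\dots,z_k-z_1)$ under $k$ independent draws.

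**Lemma 1.** *Let $\mathcal H$ be rich. Let $Q_0,Q_1$ be worlds whose scores are allowed in $\mathcal P_\tau$, with the same law of $a$ and the same value of $\mathbb E F(z)$. Suppose that $\mathbb E[\mathbf 1_{a=A}(2F(z)-1)]$ is at most $-\gamma$ in one world and at least $\gamma>0$ in the other. Then*
$$\mathcal M_k(n,\tau)\ge\frac\gamma2\Big(1-n\,\mathrm{TV}(Q_0^{(k)},Q_1^{(k)})\Big).$$

*Proof.* Number the worlds so that the best constant label on $A$ in world $\theta$ is $\theta$. By Borel isomorphism, identify each of $A$ and $B$ with $\mathbb N\times[0,1)$. Let $x=(a,i,v)$ have independent coordinates, where $a$ has the common law, $i$ is uniform on $\{1,\dots,N\}$, and $v$ is uniform on $[0,1)$.

For $\theta\in\{0,1\}$ and $\rho\in[0,1)^N$, define the score of $x$ as the quantile of $Q_\theta(\cdot\mid a)$ at $v+\rho_i\bmod1$. For every $\rho$, this gives a member of $\mathcal P_\tau$ in which $(a,z)\sim Q_\theta$. All these distributions have the same class prior.

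Draw $\theta$ and $\rho$ uniformly. With probability at least $1-(nk+1)^2/N$, the training instances and a test instance have distinct indices $i$. In that case, given $\theta$ and the instances, their scores are independent with laws $Q_\theta(\cdot\mid a)$. Hence, up to an error that vanishes as $N\to\infty$ uniformly over learners, we may compute the expected risk as if every score were drawn afresh from $Q_\theta(\cdot\mid a)$.

In this experiment, the excess risk of $\hat h$ over the best regionwise constant classifier is at least $\gamma\,\mathbb P(\hat h(x)\ne\theta\mid x\in A)$. That classifier is realized in $\mathcal H$ by richness. The value of $\hat h$ at a random point of $A$ is a randomized test for $\theta$, and the coordinates $(i,v)$ carry no information. Its error probability is therefore at least $\frac12(1-n\,\mathrm{TV}(Q_0^{(k)},Q_1^{(k)}))$. ∎

**Remark 1.** On a bias scale, give each annotator an independent offset $b$ uniform on $[-b_0,b_0]$. In either world, the laws of $(a_j,z_j+b)_{j\le k}$ and $(a_j,z_j-z_1+b)_{j\le k}$ are within total variation $\mathbb E\min\{1,|z_1|/(2b_0)\}$. The second law can be simulated from the differences. Letting $b_0\to\infty$ extends Lemma 1 to learners who see the perceived confidences.

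**Parity worlds.** Let $J$ be an integer random variable with mass function $p$ and $\mathbb P(J\text{ even})=1/2$. Let $z$ be an increasing affine function of $J$. In one world set $a=A$ exactly when $J$ is even, and in the other exactly when $J$ is odd.

These worlds have the same law of $a$ and the same law of $z$. An observation is equivalent to $a_1$ together with $e=(J_l-J_1)_{l\le k}$. Consequently,
$$\mathrm{TV}(Q_0^{(k)},Q_1^{(k)})=\sum_{e\in\{0\}\times\mathbb Z^{k-1}}\Big|\sum_{j\in\mathbb Z}(-1)^j\prod_{l=1}^kp(j+e_l)\Big|.\tag{4}$$

## B Proof of Theorem 1

Clearly (b) implies (a). We prove the other two implications.

### B.1 Sufficiency

**Lemma 2.** *Under (c), for every distribution in $\mathcal P_\tau$ with $\tau>0$, we have $\mathbb E[\psi(c)\mid x]=\eta(x)$. Moreover, $g$ and $1+\kappa\chi$ are at least $1/C_{\varphi,\tau}$.*

*Proof.* On the range of $\varphi$ we have $F'^2=V(F)$ and $F''=\kappa F+\nu$. Let $f$ be the solution of this linear equation on all of $\mathbb R$ that agrees with $F$ there. Then
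$$f(z+t)=f(z)+f'(z)S(t)+(\kappa f(z)+\nu)W(t),\tag{5}$$
because both sides solve $y'''=\kappa y'$ in $t$ with the same initial values. Note that $S$ is odd, $W$ is even, and $S'=1+\kappa W$.

Put $p=f(z)$, $p'=f(z')$ and $r=\kappa p+\nu$. Differentiate (5) at $t=c$ and multiply by $f'(z)$. Using (5) again to eliminate $f'(z)S(c)$, we obtain
$$
\begin{aligned}
f'(z)f'(z')&=V(p)(1+\kappa W(c))+r\big(p'-p-rW(c)\big)\\
&=\kappa pp'+\nu(p+p')+\omega-(\nu^2-\kappa\omega)W(c).
\end{aligned}
$$
Taking expectations gives $g=\mathbb E f'(z)\ge\min_{[\tau,1-\tau]}\sqrt V>0$.

If $\kappa\ge0$, then $1+\kappa\chi\ge1$. If $\kappa=-\lambda^2<0$, then $f'(z)=\operatorname{Re}(\beta e^{i\lambda z})$ for a constant $\beta\ne0$. In that case,
$$1+\kappa\chi=\mathbb E\cos(\lambda c)=|\mathbb E e^{i\lambda z}|^2\ge g^2/|\beta|^2.$$

Let $z''$ be a third independent score. By (5), the numerator of (2) equals $\mathbb E[f(z''-c)\mid c]-\nu\chi$. The variable $z''-z'$ is symmetric and has the law of $c$. Thus (5) gives
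$$\mathbb E[f(z+z''-z')\mid x]-\nu\chi=f(z)+(\kappa f(z)+\nu)\chi-\nu\chi=(1+\kappa\chi)\eta(x).\qquad∎$$

*Proof that (c) implies (b).* Replace $\chi$ by its sample mean $\hat\chi$ in both $g$ and $\psi$, obtaining $\hat\psi$. Minimize $\frac1n\sum_ih(x_i)(1-2\hat\psi(c_i))$ over $\mathcal H$, and output any classifier if $\hat\psi$ is undefined.

The difference $c$ is bounded, so $\mathbb E|\hat\chi-\chi|\le C_{\varphi,\tau}/\sqrt n$. By Lemma 2, expression (2) is bounded and Lipschitz in $\chi$, uniformly in $c$, within distance $1/C_{\varphi,\tau}$ of the true value. By Markov's inequality, $\hat\chi$ leaves this neighborhood with probability at most $C_{\varphi,\tau}/\sqrt n$. The claim follows from (1) and (3). ∎

### B.2 Necessity

Fix $\tau\in(0,1/2)$ and suppose that $\inf_n\mathcal M_2(n,\tau)=0$. Let $I=(\varphi(\tau),\varphi(1-\tau))$, and let $I_r$ be the set of points at distance greater than $r$ from its complement.

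Let $\xi$ equal $2$ with probability $1/3$ and $-1$ otherwise, so that $\mathbb E\xi=0$ and $\mathbb E\xi^3=2$. For $t>0$ with $\varphi(1/2)\in I_{9t}$, define
$$m_\pm(u)=\mathbb E\,F(u\pm t\xi).$$
These functions are continuous and strictly increasing on $I$, and lie between $F(u-2t)$ and $F(u+2t)$. Let $u_\pm$ solve $m_\pm(u_\pm)=1/2$, and put $s_t=u_--u_+$. Then $|u_\pm-\varphi(1/2)|\le2t$ and $|s_t|\le4t$.

**Lemma 3.** *For every $v\in I_{7t}$, we have $m_-(v+s_t)=m_+(v)$.*

*Proof.* Suppose the identity fails at $v$. We have $m_-(u-4t)\le m_+(u)\le m_-(u+4t)$. Hence, for $\alpha$ near $u_+$, there is a unique $s(\alpha)\in[-4t,4t]$ such that
$$m_-(\alpha+s(\alpha))+m_-(v+s(\alpha))=m_+(\alpha)+m_+(v),\tag{6}$$
and it is continuous in $\alpha$.

The failure at $v$ implies $s(u_+)\ne s_t$. Therefore $m_-(u_++s(u_+))\ne1/2$, while $m_+(u_+)=1/2$. Moving $\alpha$ slightly from $u_+$ in the appropriate direction puts $m_+(\alpha)$ and $m_-(\alpha+s(\alpha))$ strictly on opposite sides of $1/2$.

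Give $A$ and $B$ equal masses and centers $u_A=\alpha$, $u_B=v$. With $\xi$ independent of $a$, consider the worlds
$$z=u_a+t\xi\qquad\text{and}\qquad z=u_a+s(\alpha)-t\xi.$$
Their scores lie in $I$, and their priors agree by (6). Their pair laws agree because $\xi'-\xi$ is symmetric. Lemma 1 gives $\inf_n\mathcal M_2(n,\tau)>0$, a contradiction. ∎

*Proof that (a) implies (c).* Let $G$ be the convolution of $F$ with a smooth probability density supported in $[-r,r]$. Then $G$ is smooth, and $G'>0$ on $I_r$ because the measure $dF$ charges every subinterval of $I$.

For fixed $u\in I_r$ and small $t$, Lemma 3 gives $\mathbb E\,G(u+s_t-t\xi)=\mathbb E\,G(u+t\xi)$. Subtracting $\mathbb E\,G(u-t\xi)$ and expanding as $t\to0$ yields
$$s_t\big(G'(u)+o(1)\big)=\tfrac23t^3G'''(u)+o(t^3).$$
Thus $\kappa=\lim_{t\to0}3s_t/(2t^3)$ exists and $G'''(u)=\kappa G'(u)$. Since $s_t$ depends on neither $u$ nor the smoothing density, the same is true of $\kappa$.

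Letting $r\to0$ gives $F'''=\kappa F'$ on $I$ in the sense of distributions, so $F$ is a smooth classical solution. If $F'$ vanished at a point of $I$, then $F''$ would vanish there too, because $F'\ge0$. Uniqueness would then force $F'\equiv0$. Hence $F'>0$.

Integrating gives $F''=\kappa F+\nu$, and then $F'^2=\kappa F^2+2\nu F+\omega$. This is (c) on $(\tau,1-\tau)$, which proves the last assertion of the theorem. Under (a) it holds for every $\tau$, and the polynomials coincide because they agree near $1/2$. ∎

## C Proof of Theorem 2

### C.1 Upper Bounds

Let $I=[\varphi(\tau),\varphi(1-\tau)]$ have length $2L$. Put
$$s_*=L\log\mathbb E e^{z/L}\in I,\qquad v=e^{(z-s_*)/L}\in[e^{-2},e^2].$$
Then $\mathbb Ev=1$, and all ratios $v_j/v_l$ within a group are observed. Define $\mu_j(h)=\mathbb E[h(x)v^j]$ and $\mu_j=\mu_j(1)$.

*Step 1: estimating moments.* Consider the following means of observed quantities:
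$$a_j(h)=\mathbb E[h(x_1)(v_1/v_2)^j]=\mu_j(h)\mu_{-j}\quad(j\ge0),$$
$$b_j=\mathbb E[(v_1/v_3)^{j-1}(v_2/v_3)]=\mu_{j-1}\mu_{-j}\quad(j\ge1).$$
Since $a_j(1)/b_j=\mu_j/\mu_{j-1}$, we have
$$\mu_j(h)=\frac{a_j(h)}{a_j(1)}\prod_{l=1}^j\frac{a_l(1)}{b_l}.\tag{7}$$

Fix $D\ge1$, and define $\hat\mu_j(h)$ by substituting sample means in (7). Let $\zeta$ be the largest error of these sample means over $j\le D$ and $h\in\mathcal H\cup\{1\}$. The integrands of $a_j(1)$ and $b_j$ lie in $[e^{-2D},e^{2D}]$. Hence (3) gives $\mathbb E\zeta\le e^{CD}\sqrt{d/n}$.

The estimates of $a_j(1)$ and $b_j$ have relative error at most $e^{2D}\zeta$. At most $2D+1$ of them occur in (7), and the factor multiplying $a_j(h)$ equals $1/\mu_{-j}\le e^{2D}$. For large enough $C$, it follows that
$$|\hat\mu_j(h)-\mu_j(h)|\le e^{CD}\zeta\qquad\text{whenever }e^{CD}\zeta\le1.$$
We assume the latter condition, since otherwise the excess-risk bound below is trivial.

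*Step 2: approximating the link.* For $s\in I$, let $P_s$ be the best approximation of degree at most $D$ to $v\mapsto F(s+L\log v)$ on $[e^{-2},e^2]$. Let $\varepsilon_D$ be the supremum of the errors over $s$. These functions are equicontinuous, so $\varepsilon_D\to0$.

Replace each monomial $v^j$ in $P_s$ by $\hat\mu_j(h)$, and call the result $\hat G_s(h)$. It estimates
$$G_s(h)=\mathbb E[h(x)F(z+s-s_*)].$$
By the coefficient bound in Appendix A, its error is at most $\Delta=\varepsilon_D+e^{CD}\zeta$, simultaneously for all $s$ and $h$.

*Step 3: using the prior.* Choose $\hat s\in I$ to minimize $|\hat G_s(1)-\pi_+|$. Since $G_{s_*}(1)=\pi_+$, we have $|G_{\hat s}(1)-\pi_+|\le2\Delta$. The difference $F(z+\hat s-s_*)-F(z)$ has constant sign in $z$, so
$$|G_{\hat s}(h)-\mathbb E[h\eta]|\le|G_{\hat s}(1)-\pi_+|\le2\Delta.$$
By (1), minimizing $\hat\mu_0(h)-2\hat G_{\hat s}(h)$ gives excess risk at most $C\Delta$. Therefore
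$$\mathcal M_3(n,\tau)\le C\varepsilon_D+e^{CD}\sqrt{d/n}.\tag{8}$$
Taking $D=\lfloor\log(n/d)/(4C)\rfloor$ proves (a).

For log-odds, $F(s+L\log v)=(1+e^{-s}v^{-L})^{-1}$ is analytic and bounded by 1 in the sector $|\arg v|<\pi/(2L)$. For $L\ge1$, this sector contains the Bernstein ellipse of $[e^{-2},e^2]$ with parameter $1+1/(CL)$. Thus $\varepsilon_D\le CLe^{-D/(CL)}$. The same choice of $D$ in (8), together with $\mathcal M_k\le\mathcal M_3$, gives the upper bound in (b). That bound is trivial when the choice gives $D=0$. ∎

### C.2 Lower Bound

Let $D\ge2L$ be odd and let $\delta=2L/D$. Use the parity worlds with $J\sim\mathrm{Bin}(D,1/2)$ and $z=\delta(J-D/2)\in[-L,L]$. By symmetry $\pi_+=1/2$, so Lemma 1 applies with
$$\gamma=\big|\mathbb E[(-1)^J(F(z)-\tfrac12)]\big|.$$

We have
$$F(z)-\frac12=\int_0^\infty\frac{\sin(\xi z)}{\sinh(\pi\xi)}\,d\xi,\qquad\mathbb E[(-1)^Je^{i\xi z}]=(-i)^D\sin^D(\xi\delta/2).$$
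Hence $\gamma=\big|\int_0^\infty\sin^D(\xi\delta/2)/\sinh(\pi\xi)\,d\xi\big|$. The integrals over consecutive intervals of length $2\pi/\delta$ alternate in sign. Each has magnitude at most $e^{-2\pi^2/\delta}\le1/2$ times that of the preceding one. Since $1/\sinh(\pi\xi)\ge2e^{-\pi^2/\delta}$ on $(0,\pi/\delta]$, we obtain
$$\gamma\ge\frac2\delta\,e^{-\pi^2/\delta}\int_0^{\pi/2}\sin^D\theta\,d\theta\ge\frac{2e^{-\pi^2/\delta}}{\delta(D+1)}\ge\frac1{2L}e^{-\pi^2D/(2L)}.$$

Each inner sum in (4) is the Fourier transform at $\pi$ of a product of $k$ sequences. It is therefore an average, over $\theta_1+\dots+\theta_k\equiv\pi\pmod{2\pi}$, of numbers of modulus $\prod_l|\cos(\theta_l/2)|^D$. Some $\theta_l$ must be at distance at least $\pi/k$ from $2\pi\mathbb Z$. At most $(2D+1)^{k-1}$ vectors $e$ contribute, so
$$\mathrm{TV}\le(2D+1)^{k-1}\cos^D\!\big(\pi/(2k)\big).$$
For $n\ge2$, this is at most $1/(2n)$ whenever $D\ge C_k\log n$. Take the least odd $D\ge\max\{2L,C_k\log n\}$ and apply Lemma 1. ∎

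## D Proof of Theorem 3

### D.1 Upper Bound

The learner draws an independent $t$ with distribution function $F$ for every instance. Then $\mathbb P(t\le z\mid x)=\eta(x)$. The variable $t-z$ has a continuous distribution function $\Gamma$, with $\Gamma(0)=\pi_+$. Hence $u=\Gamma(t-z)$ is uniform on $[0,1]$, and
$$\mathbb E[h(x)\eta(x)]=\mathbb E[h(x)\mathbf 1_{u\le\pi_+}].\tag{9}$$

The values $u$ are not observed, but their order within a group can be computed from the differences. Put $K=k-1$. Let $r_{ij}$ be the number of members of group $i$ whose $u$ is smaller than $u_{ij}$. Given $(x_{ij},u_{ij})$, we have $r_{ij}\sim\mathrm{Bin}(K,u_{ij})$. We first construct the pseudo-labels for these ranks.

**Lemma 4.** *For every integer $1\le m\le k$, there are $\beta_0,\dots,\beta_K$, depending only on $k,m,\pi_+$, such that*
$$|\beta_K|+\sum_{r<K}|\beta_r-\beta_{r+1}|\le e^{Cm},\qquad\int_0^1\big|\mathbb E\beta_{\mathrm{Bin}(K,u)}-\mathbf 1_{u\le\pi_+}\big|\,du\le\frac C{\sqrt{km}}.$$

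*Proof.* Let $\ell$ be the largest odd integer such that $D=4\ell-3\le\min\{m,K\}$. Let $b$ be the largest odd integer at most $K/D$. Then $\ell\ge m/C$ and $b\ge k/(Cm)$.

Let $T_\ell$ be the Chebyshev polynomial and put $H(w)=(T_\ell(w)/w)^4$, an even polynomial. Since $|T_\ell(w)|=|\sin(\ell\arcsin w)|$, we have $H(w)\le\min\{\ell,1/|w|\}^4$ and $\int_{-1}^1H\ge\ell^3/C$. The polynomial
$$P(q)=\int_{-1}^{2q-1}H\Big/\int_{-1}^1H$$
has degree $D$ and maps $[0,1]$ to itself. With $w=|2q-1|$, the bounds on $H$ give
$$|P(q)-\mathbf 1_{q\ge1/2}|\le C(1-w)(1+\ell w)^{-3}.\tag{10}$$
Write $P(q)=\sum_jp_jq^j$ and $\alpha_i=\sum_jp_j\binom ij/\binom Dj$ for $0\le i\le D$. Then $P(q)=\mathbb E\alpha_{\mathrm{Bin}(D,q)}$ and $|\alpha_i|\le e^{CD}$.

Given $r$, perform the following experiment.

1. Arrange $r$ ones and $K-r$ zeros in uniformly random order.
2. Independently with probability $1/2$, replace each bit by a fresh $\mathrm{Bernoulli}(1-\pi_+)$ bit.
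3. Form $D$ disjoint blocks of $b$ bits, and let $N$ count the blocks whose majority is zero.

Set $\beta_r=\mathbb E[\alpha_N\mid r]$. For each $i$, the probability $\mathbb P(N\ge i\mid r)$ is nonincreasing in $r$. The total variation of $(\beta_r)$ is therefore at most $\sum_i|\alpha_i-\alpha_{i-1}|$. Since also $|\beta_K|\le\max_i|\alpha_i|$, the first claim follows.

If $r\sim\mathrm{Bin}(K,u)$, the final bits are independent and equal zero with probability $1/2+s$, where $s=(\pi_+-u)/2$. Thus $\mathbb E\beta_r=P(q(s))$, where
$$q(s)=\mathbb P\big(\mathrm{Bin}(b,\tfrac12+s)>b/2\big).$$
We have $q(s)\ge1/2$ exactly when $u\le\pi_+$. Hoeffding's inequality gives $1-|2q(s)-1|\le2e^{-2bs^2}$. Moreover,
$$q'(s)=b\binom{b-1}{(b-1)/2}\big(\tfrac14-s^2\big)^{(b-1)/2}\ge\sqrt b/C\qquad\text{for }|s|\le\frac1{2\sqrt b},$$
so $|2q(s)-1|\ge\min\{1,\sqrt b|s|\}/C$. By (10), the integral in the lemma is at most
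$$C\int_{\mathbb R}e^{-2bs^2}\big(1+\ell\min\{1,\sqrt b|s|\}\big)^{-3}ds\le\frac C{\ell\sqrt b}\le\frac C{\sqrt{km}}.\qquad∎$$

The next lemma shows that the dependence among ranks does not reduce the effective sample size.

**Lemma 5.** *For $0\le r\le K$, let $Z_r(h)=\frac1{nk}\sum_{i,j}h(x_{ij})\mathbf 1_{r_{ij}\le r}$. Then*
$$\mathbb E\sup_{h\in\mathcal H}|Z_r(h)-\mathbb EZ_r(h)|\le C\sqrt{d/(nk)}.$$

*Proof.* For $r=K$ this is (3). Otherwise put $s=r+1$, and let $\Theta_i$ be the $(s+1)$-th smallest $u$ in group $i$. Given $\Theta_i$, the $s$ selected instances, taken in random order, are i.i.d. from the law of $x$ given $u<\Theta_i$. Applying (3) conditionally bounds the deviation of $Z_r$ from its conditional mean by $C\sqrt{dns}/(nk)$.

This conditional mean is $\frac s{nk}\sum_ig_h(\log\Theta_i)$, where $g_h(y)=\mathbb E[h(x)\mid u<e^y]$. The function $g_h$ is 1-Lipschitz on $(-\infty,0]$, since it is locally absolutely continuous with derivative $\mathbb E[h(x)\mid u=e^y]-g_h(y)$.

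The variable $-\log\Theta_i$ has the law of $\sum_{l=s+1}^kE_l/l$, with independent standard exponentials $E_l$. Its fourth central moment is at most $9/s^2$. Let $\Psi$ and $\Psi_n$ be the true and empirical distribution functions of $\log\Theta_i$. Integration by parts and Markov's inequality give
$$\mathbb E\sup_h\Big|\int g_h\,d(\Psi_n-\Psi)\Big|\le\int\sqrt{\frac{\Psi(1-\Psi)}n}\le\frac1{\sqrt n}\int_{\mathbb R}\min\Big\{1,\frac3{sy^2}\Big\}dy\le\frac C{\sqrt{ns}}.$$
Multiplying by $s/k$ and using $s\le k$ completes the proof. ∎

*Proof of the upper bound.* Minimize
$$\frac1{nk}\sum_{i,j}h(x_{ij})(1-2\beta_{r_{ij}})$$
over $\mathcal H$. By (1), (9) and Lemma 4, this estimates $R(h)-\pi_+$ with bias at most $C/\sqrt{km}$, uniformly in $h$. Write
$$\beta_{r_{ij}}=\beta_K+\sum_{r<K}(\beta_r-\beta_{r+1})\mathbf 1_{r_{ij}\le r}.$$
Lemmas 4 and 5 then yield
$$\mathcal M_k(n,0)\le\frac C{\sqrt{km}}+e^{Cm}\sqrt{\frac d{nk}}.$$
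If $\log(n/d)<4C$, take $m=1$. Otherwise take $m=\min\{k,\lfloor\log(n/d)/(4C)\rfloor\}$, so that the second term is at most $(d/n)^{1/4}/\sqrt k$. Both cases give the stated bound. ∎

### D.2 Lower Bound

Consider the entire function
$$f(w)=\frac1{2\pi}\Big(\int_{-1/2}^{1/2}e^{i\xi w}d\xi\Big)^2=\frac1{2\pi}\int_{-1}^1(1-|\xi|)e^{i\xi w}d\xi=\frac{1-\cos w}{\pi w^2}.$$
Let $0<\delta\le1$. Parseval's identity, on $[-\pi/\delta,\pi/\delta]$ and on $\mathbb R$, gives for all real $u$ and $y$
$$\delta\sum_{j\in\mathbb Z}|f(u+iy+j\delta)|=\int_{\mathbb R}|f(v+iy)|\,dv=\int_{-1/2}^{1/2}e^{-2y\xi}d\xi=\frac{\sinh y}y.\tag{11}$$
Taking $y=0$ shows that $p(j)=\delta f((j+\frac12)\delta)$ is a mass function. It is invariant under $j\mapsto-1-j$, so both parities have probability $1/2$.

Use the parity worlds with $J\sim p$ and $z=\Lambda(J+\frac12)$. These scores are allowed in $\mathcal P_0$ because $\varphi$ is onto.

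*The gap.* As $\Lambda\to\infty$, we have $2F(z)-1\to\operatorname{sign}(J+\frac12)$. By symmetry, $\mathbb E[\mathbf 1_{a=A}(2F(z)-1)]$ tends in the two worlds to plus and minus
$$\sum_{j\ge0}(-1)^jp(j)=\frac\delta{2\pi}\int_{-1}^1\frac{1-|\xi|}{2\cos(\xi\delta/2)}\,d\xi\ge\frac\delta{4\pi}.$$
The equality follows by Abel summation of the geometric series, whose convergence is uniform for $|\xi\delta|\le1$. Hence Lemma 1 applies with $\gamma=\delta/16$ when $\Lambda$ is large.

*Indistinguishability.* Put $\Phi_e(w)=\delta^k\prod_lf(w+(e_l+\frac12)\delta)$ and $\hat\Phi_e(\xi)=\int_{\mathbb R}\Phi_e(u)e^{-i\xi u}du$. By Poisson summation, the inner sum in (4) equals
$$\sum_j(-1)^j\Phi_e(j\delta)=\frac1\delta\sum_{m\text{ odd}}\hat\Phi_e(\pi m/\delta).$$
The function $\Phi_e$ is entire, real on $\mathbb R$, and decays at least quadratically in every horizontal strip. Shifting the contour therefore gives, for every $y>0$,
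$$|\hat\Phi_e(\xi)|\le e^{-y|\xi|}\int_{\mathbb R}|\Phi_e(u+iy)|\,du.$$
By (11), summing the last integral over $e_2,\dots,e_k$ gives $\delta(\sinh y/y)^k$. Summing over odd $m$ then yields
$$\mathrm{TV}\le\frac{(\sinh y/y)^k}{\sinh(\pi y/\delta)}\qquad\text{for every }y>0.\tag{12}$$

First take $\delta=1/k$. Since $\sinh y/y\le e^y$, letting $y\to\infty$ in (12) gives $\mathrm{TV}=0$.

Next take $\delta=(k\log(en))^{-1/2}$ and $y=3\pi/(k\delta)$. Since $\sinh y/y\le e^{y^2/6}$, Eq. (12) gives $\mathrm{TV}\le4(en)^{-3\pi^2/2}\le1/(2n)$.

For both choices, Lemma 1 gives $\mathcal M_k(n,0)\ge\gamma/4=\delta/64$. ∎

## E Limitations

The scale and the class prior are assumed known, and the differences are exact. As in [1], no regularity is imposed on $\eta$ as a function of $x$, and the lower bounds use this freedom. Their extension to perceived confidences in Remark 1 requires unbounded offsets.

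Theorem 2(b) determines the exponent only up to a factor depending on $k$. In Theorem 3, the upper bound involves $\log(e+n/d)$ and the lower bound involves $\log(en)$, so we do not claim a matching rate when $n<d^2$.
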